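\documentclass[amsmath,amssymb,aps,onecolumn]{revtex4}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\ka}{\kappa_{\rm alg}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Algorithmic threshold for flexible solutions of a random $K$-satisfiability formula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A flexible solution of a $K$-SAT formula satisfies every clause while leaving a fraction $\rho$ of the $N$ variables free. We determine, in the limit of large $K$, the clause density up to which stable algorithms can approach such solutions of a random formula. Let $K\rho=K^{\theta+o(1)}$ with $0<\theta\le 1$ and $\rho$ bounded away from one, and write the density as $\kappa\,2^K\ln K/[K(1+\rho)^{K-1}]$. The threshold is an explicit constant $\ka(\theta)$, which increases from $1$ to about $3.106$. Below it, a stable local search leaves at most $N/K$ clauses violated, and a polynomial-time repair produces an exact solution. Above it, no stable algorithm gets down to $N/K$ violated clauses. Stable algorithms include message passing run for a bounded time and rounded polynomials of bounded degree. For every fixed $\kappa>1$, flexible solutions exist and almost all of them lie in small clusters. Efficient search therefore continues a constant factor into the clustered phase.
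\end{abstract}

\maketitle

\section{Introduction}

Random $K$-satisfiability ($K$-SAT) is the standard setting in which to ask which solutions of a disordered system can be reached by efficient search. A formula has $N$ variables and $M=\alpha N$ clauses of length $K$. For large $K$ it is satisfiable up to $\alpha\approx 2^K\ln 2$~\cite{AP,DSS}, but its typical solutions split into small clusters already at $\alpha\approx 2^K\ln K/K$~\cite{KMRSZ,ACO,WYYZ}. Coja-Oghlan's algorithm reaches the latter density~\cite{CO}, and Bresler and Huang proved that low-degree polynomials fail above $4.911$ times it~\cite{BH}.

It has been proposed that algorithms can pass the clustering point by heading for atypical, dense regions of the solution space~\cite{Baldassi}. How much can be gained is unclear. For hypergraph bicoloring, the biased measures of Ref.~\cite{BS} shift the clustering point only at subleading order in $K$. Zhao and Zhou~\cite{ZZ} studied a concrete kind of dense region. They gave each variable a third, null state, in which it satisfies no clause. A solution with $\rho N$ null variables, also called an implicant~\cite{BD,HB}, represents a whole subcube of $2^{\rho N}$ ordinary solutions. They estimated the largest $\rho$ by the cavity method, and came close to this estimate for $K=3$ with a decimation algorithm. Their work raises two questions. How many null variables can an efficient algorithm keep? Is this limit set by the clustering of typical flexible solutions?

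Here we answer both questions for large $K$ and for stable algorithms, whose output changes little when a small fraction of the clauses is redrawn. We assume $K\rho=K^{\theta+o(1)}$ with $0<\theta\le1$ and $\rho$ bounded away from one, and we allow the output to violate $N/K$ clauses. The threshold is
\begin{equation}
\alpha_{\rm alg}=\bigl[\ka(\theta)+o(1)\bigr]\frac{2^K\ln K}{K(1+\rho)^{K-1}}\;,
\end{equation}
with $\ka$ given by Eq.~(\ref{eq:kalg}). Below the threshold, exact solutions are also found in polynomial time. Typical flexible solutions are clustered as soon as the prefactor exceeds $1$, whereas $\ka(\theta)>1$ for every $\theta>0$. For any fixed $\rho\in(0,1)$ the prefactor is $\ka(1)\approx3.106$.

We know of no earlier algorithmic threshold for flexible solutions. The closest results concern hitting sets, where there are no signs. Arpino, Dmitriev and Grometto analyzed the greedy rule up to constant factors in the size of the set~\cite{ADG}. Dhawan and Wang found the low-degree threshold for hypergraph independent sets at fixed edge size and large degree~\cite{DW}. Our lower bound belongs to the overlap-gap method of Gamarnik and Sudan~\cite{GS}, and it borrows several ideas. Trees of correlated instances come from Huang and Sellke~\cite{HS}, and the use of Ramsey theory from Gamarnik, K{\i}z{\i}lda\u{g} and co-authors~\cite{GKPX}. Pushing the output of an algorithm to a local optimum is a step in Sellke's work on spherical spin glasses~\cite{Sellke}. The way we trap these optima resembles the closure operation of Shelah and Spencer~\cite{SS}.

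In Sec.~\ref{sec:model} we define the model, state the two theorems and derive the threshold function. Sec.~\ref{sec:alg} gives the algorithm, and Sec.~\ref{sec:barrier} the matching barrier. Sec.~\ref{sec:typical} treats typical solutions, and Sec.~\ref{sec:concl} concludes.

\section{Three-state model and algorithmic threshold}
\label{sec:model}

The random formula $\Phi$ has $M=\lfloor\alpha N\rfloor$ independent clauses, each an ordered list of $K$ independent uniform literals. A \emph{configuration} $x$ gives each variable $v$ a state $x(v)\in\{-1,0,+1\}$. A literal is \emph{true} if its variable is in the matching nonzero state, and a clause is \emph{violated} if it has no true literal. The energy $E(x)$ counts violated clauses, and $x$ is a \emph{solution} if $E(x)=0$. We write $n(x)$ for the number of null variables and $d$ for Hamming distance.

Throughout, $\kappa>0$ and $\theta\in(0,1]$ are fixed, $\rho=\rho(K)$ is bounded away from one, and
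\begin{equation}
\frac{\ln(K\rho)}{\ln K}\to\theta\;,\qquad
\alpha=\kappa\,\frac{2^K\ln K}{K(1+\rho)^{K-1}}\;.
\end{equation}
We abbreviate $L=\ln K$, $\nu=(1+\rho)N/K$ and $n_0=\lceil\rho N\rceil$. The limit $N\to\infty$ is taken first, and ``with high probability'' (w.h.p.) refers to it. Unless they involve $N$ explicitly, the symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$.

An algorithm maps a formula and an independent random seed $\xi$ to a configuration. Let $\Phi^{(p)}$ be obtained from $\Phi$ by redrawing each clause independently with probability $p$. The algorithm $\mathcal A$ is \emph{stable} if, at the given $K$,
\begin{equation}
\lim_{p\to0}\limsup_{N\to\infty}\frac1N\,\Ex\,
d\bigl(\mathcal A(\Phi,\xi),\mathcal A(\Phi^{(p)},\xi)\bigr)=0\;.
\end{equation}
There is no restriction on running time. Local algorithms of bounded radius are stable. So are the decimation and reinforcement schemes of Ref.~\cite{ZZ} when their numbers of rounds, iterations and propagation steps are bounded. A further example is a polynomial map $F$ of bounded degree $D$ in the indicator variables of the clauses, with $\Ex\|F\|^2=O(N)$. We round it to $\lfloor F_v+\xi_v\rfloor$ with $\xi_v$ uniform on $[0,1]$, and clip to $\{-1,0,1\}$. Stability then follows from $\Ex\|F(\Phi)-F(\Phi^{(p)})\|^2\le2pD\,\Ex\|F\|^2$.

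The function $\Theta(z)=(z-1+e^{-z})/(e^z-1-z)$ decreases from $\Theta(0)=1$ to $0$. Indeed, its numerator and denominator equal $z^2\int_0^1(1-t)e^{\mp tz}dt$. Let $z_\theta\ge0$ solve $\Theta(z_\theta)=\theta$, and put
\begin{equation}
\label{eq:kalg}
\ka(\theta)=\exp\int_{z_\theta}^\infty
\left[\frac{t}{e^t-1-t}-\frac{t}{(t-1)e^t+1}\right]dt\;.
\end{equation}
The integrand is positive and bounded, so $\ka$ increases strictly from $\ka(0^+)=1$. Numerical values are listed in Table~\ref{tab}.

\begin{table}[h]
\caption{\label{tab}The threshold constant, by numerical integration of Eq.~(\ref{eq:kalg}).}
\begin{tabular}{l|ccccc}
\hline\hline
$\theta$ & $0^+$ & $1/4$ & $1/2$ & $3/4$ & $1$\\
\hline
$\ka$ & $1$ & $1.36$ & $1.82$ & $2.40$ & $3.11$\\
\hline\hline
\end{tabular}
\end{table}

\begin{theorem}
\label{th:alg}
The following hold for all sufficiently large $K$.

(a) If $\kappa<\ka(\theta)$, a stable polynomial-time algorithm finds w.h.p.\ a configuration with $n(x)\ge\rho N$ and $E(x)\le N/K$. A polynomial-time algorithm finds w.h.p.\ a solution with $n(x)\ge\rho N$.

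(b) If $\kappa>\ka(\theta)$, then for every stable algorithm the probability that its output has $n(x)\ge\rho N$ and $E(x)\le N/K$ tends to zero as $N\to\infty$.
\end{theorem}

\begin{theorem}
\label{th:typ}
Let $\kappa>1$, let $\delta>0$ be sufficiently small, and let $K$ be sufficiently large. W.h.p.\ there are solutions with $n(x)=n_0$. All but an exponentially small fraction of them have no solution $x'$ with $n(x')\ge\rho N$ at a distance between $\delta\nu$ and $2\delta\nu$.
\end{theorem}

\subsection{Origin of the threshold}

All configurations below have $n(x)=\rho N+O(\nu)$, and hence $(1+o(1))K\nu$ literals that are not true. We describe them by two numbers,
\begin{equation}
c(x)=\kappa\,e^{[n(x)-\rho N]/\nu}\;,\qquad u(x)=\frac{E(x)}{\nu L}\;.
\end{equation}
For fixed $x$ the mean of $u(x)$ is $(1+o(1))c(x)$. A \emph{move} changes one variable, and it has one of four types: \emph{release} it to $0$, \emph{flip} its sign, or \emph{set} a null variable to $+1$ or to $-1$. For fixed $x$, a release raises the energy by about $c(x)L$ on average, and a set move lowers it by about $u(x)L$.

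Let $I(a,b)=a\ln(a/b)-a+b$. A Poisson or binomial variable $X$ with mean $b$ obeys
\begin{equation}
\label{eq:tail}
\Pb(X\ge a)\le e^{-I(a,b)}\le(eb/a)^a\quad(a\ge b)\;,\qquad
\Pb(X\le a)\le e^{-I(a,b)}\quad(a\le b)\;.
\end{equation}
For $\beta,u>0$ let $f_\beta(u)$ be the root $f>u$ of $I(f,u)=\beta$, and let
\begin{equation}
\tau_\beta(u)=\int_0^u\frac{dv}{f_\beta(v)}\;.
\end{equation}
The function $f_\beta$ is increasing and $f_\beta(u)/u$ is decreasing, so $\tau_\beta$ is concave. Also $f_{s\beta}(su)=sf_\beta(u)$ and $\tau_{s\beta}(su)=\tau_\beta(u)$. Finally, let $c_1(f)$ be the root $c>f$ of $I(f,c)=1$.

These functions have a simple meaning. Among the $K^{\theta+o(1)}\nu$ null variables, the best $\nu$ each remove about $f_\theta(u)L$ violated clauses. Greedy decimation therefore reaches zero energy after $\tau_\theta(u)\nu$ steps. Among the assigned variables, the best $\nu$ can be released at a cost below $fL$ when $c<c_1(f)$. Under that condition, with $f=f_\theta(u)$, a release followed by a set move lowers the energy without using up null variables. The threshold comes from making such exchanges first and decimating afterwards.

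\begin{lemma}
\label{lem:calc}
(i) $\ka(\theta)=\sup_{u>0}c_1(f_\theta(u))\,e^{-\tau_\theta(u)}$.

(ii) If $u>0$ and $c\,e^{-\tau_\theta(u)}>\ka(\theta)$, then $f=f_\theta(u)$ satisfies $u<f<c$ and $I(f,c)>1$. Moreover $\sqrt c-\sqrt u>1$.
\end{lemma}

\pf Write $f=ue^y$ and $c_1(f)=fe^z$. Then $\theta/f=y-1+e^{-y}$ and $1/f=e^z-1-z$. Changing variables gives
\[
\tau_\theta(u)=\int_y^\infty\frac{t\,dt}{(t-1)e^t+1}\;,\qquad
\ln c_1(f)=\int_z^\infty\frac{t\,dt}{e^t-1-t}\;.
\]
Since $dy/dz=\theta(e^z-1)/(1-e^{-y})$,
\[
\frac{d}{dz}\bigl[\ln c_1-\tau_\theta\bigr]
=f\,(e^z-1)\left[\frac{y}{e^y-1}-\frac{z}{e^z-1}\right]\;.
\]
This is positive exactly when $y<z$, that is, when $\theta<\Theta(z)$. For $\theta<1$ the maximum is at $y=z=z_\theta$. For $\theta=1$ the supremum is the limit $z\to0$, in which $y/z\to1$. Both cases give Eq.~(\ref{eq:kalg}).

In (ii) we have $c>c_1(f)$ by (i), which proves the first claim. Put $\kappa'=ce^{-\tau_\theta(u)}$, and consider the curve $c(v)=\kappa'e^{\tau_\theta(v)}$ and the function $g(v)=\sqrt{c(v)}-\sqrt v$. At $v=0$ we have $g=\sqrt{\kappa'}>1$. By (i), $c(v)\ge(\kappa'/\ka)v$, so $g$ is positive and tends to infinity. At a critical point of $g$ we have $f_\theta(v)=\sqrt{vc(v)}$. There $g^2=I(f_\theta(v),v)+I(f_\theta(v),c(v))>1$. Hence $g>1$ everywhere. \epf

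\subsection{Estimates that hold throughout a ball}

We often use the \emph{Poisson model}, in which the number of clauses is Poisson with mean $M$. Disjoint classes of clauses then occur independently. An event of probability $e^{-\Omega(N)}$ in this model also has such a probability when the number of clauses is exactly $M$. For counting we use
\begin{equation}
\label{eq:count}
\binom nj\le\Bigl(\frac n\nu\Bigr)^je^{\nu}\;,\qquad
\#\{x':d(x,x')\le r\nu\}\le(2K)^{r\nu}e^\nu\;.
\end{equation}
Let $x^+$ denote $x$ with all its null variables set to $+1$.

\begin{lemma}
\label{lem:unif}
Fix positive constants $C,R,\epsilon$, a constant $\beta\in(0,\theta)$, and $0<b<c_*$ with $I(b,c_*)<1$. Let $\delta>0$ be small in terms of $C,R,\epsilon$, and let $K$ be large. Let $\mathcal B$ be the ball of radius $C\nu$ around a fixed $x^0$ with $|n(x^0)-\rho N|\le C\nu$. In the Poisson model, with probability at least $1-e^{-R\nu L}$, every $x\in\mathcal B$ has the following properties.

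(i) $|u(x)-u(x')|\le\epsilon$ for all $x'\in\mathcal B$ with $d(x,x')\le2\delta\nu$.

(ii) If $c(x)\le c_*$, at least $\nu$ releases each raise the energy by at most $bL$.

(iii) If $u(x)\ge L^{-2}$, at least $\nu$ null variables each lower the energy by at least $f_\beta(\min\{u(x),C\})L$ when set to $+1$.

(iv) For every set $S$ of at most $\nu$ variables, at most $\nu/L$ clauses have no literal outside $S$ that is true in $x^+$.
\end{lemma}

\pf There are only $e^{O(\nu L)}$ choices of $x$, $x'$ and $S$, so we fix them.

(i) The number of clauses violated by exactly one of $x,x'$ has mean $O(\delta)\nu L$. By Eq.~(\ref{eq:tail}) it exceeds $\epsilon\nu L$ with probability at most $[O(\delta)/\epsilon]^{\epsilon\nu L}$. This suffices for small $\delta$.

(ii) The costs of the different releases are independent Poisson variables with mean $(1+o(1))c(x)L$. Each is at most $bL$ with probability at least $K^{-I(b,c_*)-o(1)}$. There are of order $K\nu$ assigned variables, so the expected number of cheap releases exceeds $K^a\nu$ for a constant $a>0$. Fewer than $\nu$ occur with probability at most $\exp(-K^a\nu/2)$.

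(iii) Condition on $E(x)$, put $u=\min\{u(x),C\}$, and take $\lceil u\nu L\rceil$ of the violated clauses. Their positions hold independent uniform literals among those not true in $x$. The occurrence counts of these literals are thus independent Poisson variables of mean $(1+O(1/K))uL$, conditioned on their sum. The conditioning event has probability at least $1/N$.

By Stirling's formula, each count reaches $f_\beta(u)L$ with probability at least $K^{-\beta-o(1)}$, uniformly in $u\in[L^{-2},C]$. The expected number of null variables whose positive literal does so is at least $K^{\theta-\beta-o(1)}\nu$. As in (ii), at least $2\nu$ do so except with negligible probability. We discard those that lie in a clause with a repeated variable. The number of such clauses has mean bounded in $N$, so it exceeds $\nu/K$ with probability $e^{-\omega(N)}$.

(iv) The number of these clauses has mean at most $e^2M2^{-K}=O(\nu L)(1+\rho)^{-K}$. It exceeds $\nu/L$ with probability at most $\exp(-K^{\theta-o(1)}\nu)$. \epf

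\section{Energy-guided release and decimation}
\label{sec:alg}

We make many moves at once, so that the number of steps does not grow with $N$. Fix $\zeta\in(0,1/2]$ and put $m=\lceil\gamma N\rceil$, where $\gamma$ is chosen below. The \emph{gain} of a move is the energy decrease that it would cause alone. A \emph{round} is specified by a move type and an ordering of the variables. It forms the set $Y$ of the $\lceil\zeta\nu\rceil$ eligible variables with the largest gain, breaking ties by index. It then applies the move to the first $m$ members of $Y$ in the ordering.

Call a formula \emph{$r$-tame} if every variable occurs at most $r\ln N$ times and the squared occurrence counts sum to at most $(2rK\alpha)^2N$. A random formula is $1$-tame w.h.p. Any part of the union of two $1$-tame formulas is $2$-tame, and a $2$-tame formula has at most $4\alpha N$ clauses.

\begin{lemma}
\label{lem:round}
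There are $\gamma\in(0,K^{-2})$ and $C_K$, independent of $N$, such that the following hold for $2$-tame formulas.

(i) For a fixed configuration and a uniform random ordering, w.h.p.\ a round lowers the energy by at least the sum of its $m$ gains minus $m$.

(ii) Let two formulas differ in at most $\eta N$ clauses and two configurations in at most $\eta N$ variables, with $\eta\le1$. After the same round the configurations differ in at most $C_K\sqrt\eta\,N$ variables.
\end{lemma}

\pf (i) Only clauses containing two moved variables contribute to the discrepancy, and each contributes at most $K+1$. Their expected number is at most $4\alpha NK^2(m/|Y|)^2$, which is below $m/(2K+2)$ for small $\gamma$. Exchanging one moved variable for another changes this number by $O(\ln N)$. Azuma's inequality gives the claim.

(ii) By the Cauchy--Schwarz inequality, the differing variables occur in at most a constant times $\sqrt\eta N$ clauses. The same bound, with a larger constant depending on $K$, holds for the variables whose gain or eligibility differs. Each of them changes $Y$, and hence the moved set, by at most one exchange. \epf

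The next lemma turns a configuration of low energy into a solution. It uses the following theorem of Coja-Oghlan~\cite[Theorem 1.1]{CO}: for some $\varepsilon_K\to0$, a polynomial-time algorithm finds w.h.p.\ an ordinary satisfying assignment $\sigma$ when $\alpha\le(1-\varepsilon_K)2^K\ln K/K$. It applies for every fixed $\kappa$, because $(1+\rho)^{K-1}\to\infty$.

\begin{lemma}
\label{lem:repair}
Fix $C,\epsilon,\beta$ and $x^0$ as in Lemma~\ref{lem:unif}, and let $K$ be large. W.h.p.\ every $x\in\mathcal B$ with $u(x)\le C$ can be turned into a solution in polynomial time, by changing at most $[\tau_\beta(u(x))+\epsilon]\nu$ variables and releasing none.
\end{lemma}

\pf We use Lemma~\ref{lem:unif} with a larger $C$ and a smaller $\epsilon$. Call a clause \emph{blocked} if it is violated and contains no positive literal of a null variable. While a clause is blocked, choose in it a literal that is true in $\sigma$, and make this literal true. A changed variable agrees with $\sigma$ and is never changed again. After $j$ steps we have therefore treated $j$ distinct clauses and changed a set $S$ of $j$ variables. None of these clauses has a literal outside $S$ that is true in $x^+$. By (iv) the process stops within $\nu/L$ steps, and by (i) it changes $u$ by an arbitrarily small amount.

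From now on we only set null variables to $+1$, which creates no blocked clause. While $u\ge L^{-2}$, choose a variable as in (iii). By concavity, each such step lowers $\tau_\beta(u)$ by at least $1/\nu$. Fewer than $\nu/L$ violated clauses then remain, and we satisfy each with one more null variable. \epf

\noindent\emph{Proof of Theorem~\ref{th:alg}(a).} By Lemma~\ref{lem:calc}(i) and continuity, we can choose $u_*>0$, $\beta<\theta$, $0<b<c_*$ and $\epsilon>0$ such that
\[
I(b,c_*)<1\;,\qquad b<f_\beta(u_*)\;,\qquad \ln(c_*/\kappa)>\tau_\beta(u_*)+4\epsilon\;.
\]
Start from a fixed configuration $x^0$ with as many null variables as $c(x^0)\le c_*$ allows. W.h.p.\ $u(x^0)\le c_*+1$. We use rounds with $\zeta=1/2$ and independent random orderings. The total number of moves will be $O(\nu)$, so Lemma~\ref{lem:unif} applies throughout with a suitable $C$.

In the first stage, alternate a release round with a round that sets variables to $+1$. Each pair of rounds preserves $n(x)$. The release round raises $u$ by at most $(b+1/L)m/\nu$. The set round never raises $u$, and if $u\ge u_*$ it lowers $u$ by at least $(f_\beta(u_*)-1/L)m/\nu$. After a predetermined number $O(\nu/m)$ of pairs we therefore have $u\le u_*$.

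In the second stage, run $\lceil[\tau_\beta(u_*)+\epsilon]\nu/m\rceil$ rounds that set variables to $+1$. While $u\ge L^{-2}$, the quantity $f_\beta(u)L$ tends to infinity with $K$, so each round lowers $\tau_\beta(u)$ by at least $(1-o(1))m/\nu$. The stage ends with $E(x)\le\nu/L\le N/K$ and $n(x)\ge n_0+2\epsilon\nu$.

The schedule is fixed in advance and its length is bounded in $N$. Repeated use of Lemma~\ref{lem:round}(ii) shows that this algorithm is stable. Lemma~\ref{lem:repair}, applied with $\epsilon/2$, then gives a solution with at least $n_0+\epsilon\nu$ null variables. \epf

As $c\to\infty$, the quantity $ce^{-\tau_\theta(c+1)}$ tends to $\theta\ka(1)$. The first stage can therefore be omitted when $\kappa<\theta\ka(1)$. In particular, for fixed $\rho$ it is not needed at all.

\section{Barrier for stable algorithms}
\label{sec:barrier}

We now prove Theorem~\ref{th:alg}(b). Run on a grid of correlated formulas, a stable algorithm produces a continuous, high-dimensional family of configurations. We first show that a small piece of such a family is very unlikely to lie near a given configuration. We then extract enough independent pieces to pay for all possible locations.

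Fix $\kappa>\ka=\ka(\theta)$. Choose $s\in(1,2)$ and $\epsilon\in(0,1)$ such that
\begin{equation}
\label{eq:margin}
\kappa\,e^{-\tau(2\epsilon)}>s^2\ka\;,\qquad\text{where }\tau=\tau_{s\theta}\;.
\end{equation}
Next we choose a large integer $\Lambda$, then a small $\delta$, and then a large $K$. None of these depends on the algorithm. In this section the constants in $O(\cdot)$ do not depend on $\Lambda$ or $\delta$, and those in $O_\Lambda(\cdot)$ do not depend on $\delta$.

\subsection{Grids and stationary configurations}

A \emph{grid} is an index set $G=G_1\times\dots\times G_T$ together with independent \emph{blocks} $B_{t,j}$, $j\in G_t$. Each block is a Poisson formula with $M/T$ clauses on average. For $w\in G$ let $\Phi_w=\bigcup_tB_{t,w_t}$, and let $u_w$ denote $u$ for this formula. Two indices are \emph{adjacent} if they differ in one coordinate. The grid is $r$-tame if every $\Phi_w$ is $r$-tame and every block has at most $2rM/T$ clauses.

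We use the product Ramsey theorem~\cite[Sec.~5.1]{GRS}. Given $j,T,k'$ and a number of colors, the following holds for large $k$. For every coloring of $\binom{[k]}{j}^T$ there are sets $A_1,\dots,A_T\subset[k]$ of size $k'$ such that $\prod_t\binom{A_t}{j}$ has one color.

We also use an exponential moment bound. Take indices $w_1,w_2,\ldots$ and functions $\varphi_1,\varphi_2,\ldots$ of a clause $\omega$, finitely many of each. Suppose that for each block, the set $J$ of those $j$ for which $\Phi_{w_j}$ uses the block satisfies
\begin{equation}
\label{eq:mgf}
M\,\Ex_\omega\Bigl[\exp\sum_{j\in J}\varphi_j(\omega)-1\Bigr]\le\sum_{j\in J}a_j\;,
\end{equation}
where $\omega$ is uniform. Each formula uses exactly $T$ blocks, so Markov's inequality gives
\begin{equation}
\label{eq:markov}
\Pb\Bigl(\sum_{\omega\in\Phi_{w_j}}\varphi_j(\omega)\ge b_j\text{ for all }j\Bigr)\le\exp\sum_j(a_j-b_j)\;.
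\end{equation}

For a formula and a configuration $x$, put
\[
\bar u=u(x)+\epsilon\;,\qquad \mu=f_{s\theta}(\bar u)\;,\qquad c'=c(x)/s\;,\qquad H(x)=\ln c(x)-\tau(\bar u)\;.
\]
Call $x$ \emph{high} if $H(x)>\ln(s^2\ka)$. Lemma~\ref{lem:calc}(ii), applied to the point $(\bar u/s,c'/s)$, shows that a high configuration has
\begin{equation}
\label{eq:high}
\bar u<\mu<c'\;,\qquad I(\mu,\bar u)=s\theta\;,\qquad I(\mu,c')\ge s\;,\qquad(\sqrt{c'}-\sqrt{\bar u})^2\ge s\;.
\end{equation}
A release is \emph{improving} if it raises the energy by at most $\mu L-1$. A set move is improving if it lowers the energy by at least $s\mu L$, and a flip if it lowers it by at least $(s-1)\bar uL$. Call $x$ \emph{stationary} if it is high, $c(x)\le\Lambda^3$, and each of the four types has fewer than $\delta^2\nu$ improving moves.

\subsection{The local obstruction}

A \emph{local grid} has $|G_t|=1$ for $t\le t_0$ and $k$ ordered labels for each $t>t_0$, where $0\le t_0<T$. Write $w\prec w'$ if $w_t<w'_t$ for all $t>t_0$. Given $\eta>0$ and a configuration $y$ with $n(y)=n_0$, a \emph{patch at $y$} is a family $(y_w)_{w\in G}$ such that
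\begin{itemize}
\item $n(y_w)=n_0$, $u_w(y_w)\le\epsilon$ and $d(y_w,y)\le2\Lambda\nu$ for all $w$;
\item $d(y_w,y_{w'})\le\eta N$ for adjacent $w,w'$;
\item if $t_0>0$, then $d(y_w,y_{w'})\ge\Lambda\nu$ whenever $w\prec w'$.
\end{itemize}

\begin{proposition}
\label{prop:local}
For large $\Lambda$ and then large $K$, there is $\eta\in(0,1/K)$ with the following property. For every $T\ge8\alpha/\eta$ there is $k$ such that, for large $N$ and any fixed $t_0$ and $y$, the probability that the local grid is $2$-tame and carries a patch at $y$ is at most $e^{-\Lambda^2\nu L}$.
\end{proposition}

Let $\mathcal B$ be the ball of radius $4\Lambda\nu$ around $y$, and put $\ell=\lceil\Lambda^3/\delta\rceil$ and $h=\Lambda^7$. We consider four kinds of object, with all configurations in $\mathcal B$.
\begin{itemize}
\item[(F1)] An index $w$ and an $x$ with $c(x)\ge\Lambda^3$ and $u_w(x)\le c(x)/s$.
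\item[(F2)] An index $w$ and a pair with $d(x,x')\le2\delta\nu$ and $|u_w(x)-u_w(x')|>\epsilon$.
\item[(F3)] Configurations $x_0,x_1,\dots,x_\ell$ and indices $w_1,\dots,w_\ell$ as follows. Put $W_0=\emptyset$, $S_j=\{v\notin W_{j-1}:x_j(v)\ne x_0(v)\}$ and $W_j=W_{j-1}\cup S_j$. Let $\tilde x_j$ be $x_j$ with the variables of $S_j$ restored to their states in $x_0$. For each $j\ge1$, $x_j$ is stationary for $\Phi_{w_j}$, $\delta\nu\le|S_j|\le2\delta\nu$, and $u_{w_j}(\tilde x_j)\le u_{w_j}(x_j)+\epsilon$.
\item[(F4)] Indices $w_1\prec\dots\prec w_h$ and configurations $z_1,\dots,z_h$ that agree outside a set $W$ of at most $3\Lambda^3\nu$ variables. They satisfy $c(z_i)\le2\Lambda^3$ and $u_{w_i}(z_i)\le c(z_i)-1/2$. If $t_0>0$, their pairwise distances are at least $\Lambda\nu/2$.
\end{itemize}

\begin{lemma}
\label{lem:forbid}
For large $\Lambda$, small $\delta$ and large $K$, for any fixed $T,k$ and large $N$, each kind of object exists with probability at most $e^{-2\Lambda^2\nu L}$.
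\end{lemma}

\pf The number of choices of indices is bounded in $N$, and $|\mathcal B|=e^{O(\Lambda)\nu L}$. For a given $x$, (F1) has probability $e^{-\Omega(\Lambda^3)\nu L}$ by Eq.~(\ref{eq:tail}). The bound for (F2) is Lemma~\ref{lem:unif}(i).

\emph{Objects (F3).} Call $v\in S_j$ \emph{exceptional} if the move that restores $x_0(v)$ is improving at $x_j$. There are at most $4\delta^2\nu$ such variables. We fix the configurations, the indices, the exceptional sets and the energies of the $x_j$, and we bound the probability that these data form an object (F3).

To count the data, let $\|S_j\|$ be the size of $S_j$ when variables that are null in $x_0$ have weight $\theta$ and the others have weight $1$. Fix the numbers of both kinds in each $S_j$, for which there are polynomially many choices. By Eq.~(\ref{eq:count}) there are $\exp[L\|S_j\|+o(\nu L)]$ choices of $S_j$. The configuration $x_j$ agrees with $x_0$ outside $W_j$, so it has only $3^{|W_j|}=e^{o(\nu L)}$ choices. The same bound covers the exceptional sets and the energies. The number of data is thus at most
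\begin{equation}
\label{eq:data}
\exp\Bigl[L\sum_j\|S_j\|+O(\Lambda)\nu L\Bigr]\;.
\end{equation}

Consider one $j$, and let $\bar u,\mu,c,c'$ refer to $x_j$ and $\Phi_{w_j}$. For $v\in S_j$, let $\Delta_v$ be the energy increase when $v$ alone is restored in $x_j$. Put $\lambda_v=0$ if $v$ is exceptional. For the other variables, the following table gives a lower bound $\Delta_v\ge e_vL-1$ and defines $\lambda_v$:
\[
\begin{array}{cc|cc}
x_0(v)&x_j(v)&e_v&\lambda_v\\ \hline
0&\pm1&\mu&\ln(\mu/\bar u)\\
\pm1&0&-s\mu&\ln(c'/\mu)\\
\pm1&\mp1&-(s-1)\bar u&\tfrac12\ln(c'/\bar u)
\end{array}
\]
All the $\lambda_v$ lie between $0$ and $\lambda_*=\ln(\Lambda^3/\epsilon)$. Let $n_j=(1+o(1))K\nu$ be the number of literals outside $W_{j-1}$ that are not true in $x_0$, and put
\[
\psi_j=\frac K{n_j}\sum_{v\in S_j:\,x_j(v)\ne0}(e^{\lambda_v}-1)\;.
\]
Let $\hat x_j$ be $x_j$ with all of $S_j$ made null. Let $V_j$ be the set of all possible clauses violated by $\tilde x_j$, and $V'_j$ the set of those violated by $\hat x_j$ but not by $\tilde x_j$. We define $\varphi_j$ in three cases.
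\begin{itemize}
\item On $V_j$, it is $-\psi_j$ plus $\lambda_v$ for each position that holds the $x_j$-true literal of some $v\in S_j$.
\item On $V'_j$, it is $-\lambda_v$ if the clause has exactly one position on $S_j$, belonging to $v$. It is $\lambda_*$ if there are several such positions.
\item Elsewhere it is zero.
\end{itemize}

A clause contributes to some $\Delta_v$ only if $\hat x_j$ violates it. It contributes $+1$ for at most one $v$, and it then contains the $x_j$-true literal of $v$. A clause of $V'_j$ with a single position on $S_j$ holds there the $x_0$-true literal of some $v$. It contributes $-1$ to $\Delta_v$ and nothing to the others. For an object (F3) we therefore have
\begin{equation}
\label{eq:lower}
\sum_{\omega\in\Phi_{w_j}}\varphi_j(\omega)\ge\sum_{v\in S_j}\lambda_v\Delta_v-\psi_j\bar u\,\nu L
\ge\sum_{v\in S_j}\lambda_v(e_vL-1)-\psi_j\bar u\,\nu L=:b_j\;.
\end{equation}

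Next we verify Eq.~(\ref{eq:mgf}) for an arbitrary set $J$. Write
\[
\exp\sum_{j\in J}\varphi_j-1=\sum_{j\in J}\Pi_j\,(e^{\varphi_j}-1)\;,\qquad
\Pi_j=\exp\sum_{i\in J,\,i<j}\varphi_i\;.
\]
Reveal the positions of $\omega$ that hold a literal on $W_{j-1}$ or a literal true in $x_0$. This determines $\Pi_j$ and whether $\omega\in V_j$. The other positions are independent and uniform over $n_j$ literals. On $V_j$ the conditional mean of $e^{\varphi_j}$ is thus at most $e^{-\psi_j}(1+\psi_j/K)^K\le1$, and the contribution of $V_j$ is not positive.

A clause of $V'_j$ contains an $x_0$-true literal on $S_j$. This literal is true in $\hat x_i$ for every $i<j$, so $\Pi_j=1$ on $V'_j$. Hence Eq.~(\ref{eq:mgf}) holds with
\[
a_j=M\,\Ex\bigl[(e^{\varphi_j}-1)\mathbf 1_{V'_j}\bigr]
=-cL\sum_{v\in S_j:\,x_0(v)\ne0}(1-e^{-\lambda_v})+O_\Lambda(\delta^2)\nu L\;.
\]
Here we used two mean values. The clauses of $V'_j$ whose only position on $S_j$ belongs to a given assigned $v$ number $(1+O(\delta))cL$ on average. Those with several positions on $S_j$ number $O_\Lambda(\delta^2)\nu L$.

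Up to a total error $O_\Lambda(\delta^2)\nu$, the quantity $(b_j-a_j)/L$ is a sum over the variables of $S_j$ that are not exceptional. By Eq.~(\ref{eq:high}), the three rows of the table contribute respectively
\begin{align*}
\lambda_v\mu-\bar u(e^{\lambda_v}-1)&=I(\mu,\bar u)=s\theta\;,\\
-s\lambda_v\mu+sc'(1-e^{-\lambda_v})&=sI(\mu,c')\ge s\;,\\
-(s-1)\bar u\lambda_v-\bar u(e^{\lambda_v}-1)+sc'(1-e^{-\lambda_v})&\ge(\sqrt{c'}-\sqrt{\bar u})^2\ge s\;.
\end{align*}
The last line uses $c'(1-e^{-\lambda_v})=\bar ue^{\lambda_v}(e^{\lambda_v}-1)\ge\bar u\lambda_v$. So $b_j-a_j\ge sL\|S_j\|-O_\Lambda(\delta^2)\nu L$. Since $\|S_j\|\ge\theta\delta\nu$, Eqs.~(\ref{eq:markov}) and (\ref{eq:data}) bound the probability of (F3), for small $\delta$, by
\[
\exp\bigl[-\tfrac12(s-1)\theta\Lambda^3\nu L+O(\Lambda)\nu L\bigr]\;.
\]

\emph{Objects (F4).} There are $e^{O(\Lambda^3)\nu L}$ choices of $z_1$ and $W$, and then $3^{h|W|}=e^{o(\nu L)}$ choices of the other $z_i$. Let $\varphi_i$ equal $-\lambda$ on the clauses violated by $z_i$ and zero elsewhere, with $\lambda=1/(4\Lambda^3)$.

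If $t_0=0$, no two of the formulas share a block. If $t_0>0$, then for each pair $z_i,z_{i'}$ one member has at least $\Lambda\nu/4$ true literals that are not true in the other. The mean number of clauses violated by both is then at most $3\Lambda^3e^{-\Lambda/5}\nu L$. For numbers $p_i\in[0,1]$ we have $\prod(1-p_i)\le1-\sum p_i+\sum_{i<i'}p_ip_{i'}$. In both cases Eq.~(\ref{eq:mgf}) therefore holds with
\[
a_i=\bigl[-(1-e^{-\lambda})c(z_i)+\lambda/8\bigr]\nu L\;,
\]
provided $\Lambda$ is large. Take $b_i=-\lambda[c(z_i)-1/2]\nu L$. Then
\[
a_i-b_i\le\bigl[\tfrac12c(z_i)\lambda^2-\tfrac38\lambda\bigr]\nu L\le-\tfrac18\lambda\nu L\;.
\]
Eq.~(\ref{eq:markov}) gives the bound $e^{-\Lambda^4\nu L/32}$, which outweighs the number of choices. \epf

\noindent\emph{Proof of Proposition~\ref{prop:local}.} Suppose that the grid is $2$-tame, carries a patch, and contains none of (F1)--(F4). We derive a contradiction.

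\emph{Local search.} Start from $y_w$, which is high for $\Phi_w$ by Eq.~(\ref{eq:margin}). As long as $c<\Lambda^3$ and some type has at least $\delta^2\nu$ improving moves, perform a round of that type with $\zeta=\delta^2$. The $i$th round uses the same ordering for all $w$. Independent random orderings satisfy Lemma~\ref{lem:round}(i) w.h.p.\ for all $w$ and any bounded number of rounds, so we can fix orderings that do.

By concavity of $\tau$, a round changes $H$ by at least $\Delta\ln c-\Delta u/\mu$. A release round therefore does not lower $H$. A set round or a flip round raises $H$ by at least a constant times $m/\nu$. This constant does not depend on $\Lambda$, because $\bar u/\mu\ge\epsilon/f_{s\theta}(\epsilon)$.

During the search $0\le H\le\ln c\le3\ln\Lambda+1$, so there are $O(\ln\Lambda)\nu$ set moves and flips. The bound on $c$ shows that the releases outnumber the set moves by at most $O(\ln\Lambda)\nu$. The search thus stops after a number of rounds that is bounded in terms of $K$, at a high configuration $x_w$ with
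\[
d(x_w,y_w)\le\Lambda\nu/8\;.
\]
By Eq.~(\ref{eq:high}) and the absence of (F1), it does not stop with $c\ge\Lambda^3$. So $x_w$ is stationary for $\Phi_w$.

\emph{A continuous family.} Color $w$ by the sequence of move types used. The number of colors is bounded in terms of $K$. For large $k$ there is a subgrid $G'$ of one color with $h$ labels in each coordinate $t>t_0$. Adjacent formulas differ in at most $8M/T\le\eta N$ clauses. By Lemma~\ref{lem:round}(ii) we can choose $\eta$, independently of $T$ and $k$, so that $d(x_w,x_{w'})\le\delta\nu$ for adjacent $w,w'\in G'$.

\emph{Trapping.} Let $x_0$ be one of the $x_w$, $w\in G'$, and start with $W_0=\emptyset$. Suppose that some member of the family differs from $x_0$ in at least $\delta\nu$ variables outside $W_{j-1}$. Since $G'$ is connected, some member $x_j$ differs in between $\delta\nu$ and $2\delta\nu$ such variables. Add these variables to form $W_j$, and repeat. As (F2) and (F3) are absent, this stops before step $\ell$. We obtain a set $W$ with $|W|\le3\Lambda^3\nu$, outside which every member differs from $x_0$ in fewer than $\delta\nu$ variables.

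Take $w_1\prec\dots\prec w_h$ in $G'$, and let $z_i$ equal $x_{w_i}$ on $W$ and $x_0$ elsewhere. By the absence of (F2) and by Eq.~(\ref{eq:high}),
\[
u_{w_i}(z_i)\le u_{w_i}(x_{w_i})+\epsilon\le c(x_{w_i})-1\le c(z_i)-\tfrac12\;,
\]
where we take $\delta\le1/(2\Lambda^3)$. Also $c(z_i)\le2\Lambda^3$. If $t_0>0$, the $z_i$ are at least $(\Lambda-\Lambda/4-2\delta)\nu\ge\Lambda\nu/2$ apart. They form an object (F4), which is a contradiction. Lemma~\ref{lem:forbid} now gives the probability bound. \epf

\subsection{From a stable algorithm to many patches}

\noindent\emph{Proof of Theorem~\ref{th:alg}(b).} Suppose that a stable algorithm succeeds with probability at least $p_0>0$ for infinitely many $N$. Take $\eta$ from Proposition~\ref{prop:local}. We choose $T$ large in terms of the algorithm, then $k$ from the proposition, and then a much larger $k_1$. Let $\mathcal E$ be the event that the grid with index set $[k_1]^T$ is $1$-tame and admits a family $(y_w)$ with
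\begin{equation}
\label{eq:family}
n(y_w)=n_0\;,\qquad u_w(y_w)\le\epsilon/2\;,\qquad d(y_w,y_{w'})\le\eta N\text{ for adjacent }w,w'\;.
\end{equation}
We show first that $\Pb(\mathcal E)\ge e^{-o(N)}$ along these $N$, and then that $\Pb(\mathcal E)\le e^{-\Omega(N)}$.

\emph{Step 1: the lower bound.} Assign each of the $M$ clause positions independently to one of $T$ groups. Given the seed, the assignment and the formula, call group $t$ \emph{calm} if redrawing it moves the output by at most $\eta N/6$ with probability greater than $1/2$. Suppose that two formulas differ only in a group that is calm for both. Their outputs are then close to a common third output, and so within $\eta N/3$ of each other.

By stability and Markov's inequality, the expected fraction of groups that are not calm tends to zero as $T\to\infty$. For large $T$, the following therefore hold together with probability at least $p_0/2$: the algorithm succeeds, the formula is $1$-tame, all group sizes are within $N^{2/3}$ of $M/T$, and the set $J$ of groups that are not calm has $|J|\le T/(K\alpha)$. Fix a seed, an assignment and a value of $J$ for which this event has conditional probability at least $p_1=2^{-T-1}p_0$.

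Draw $k_1$ independent copies of each group. By Jensen's inequality, applied one coordinate at a time, all $k_1^T$ resulting formulas lie in the event with probability at least $p_1^{k_1^T}$.

Given $w$, replace its coordinates in $J$ by the label $1$ and take the output on that formula. Keep its last $n_0$ null variables, set the others to $+1$, and call the result $y_w$. This normalization does not raise the energy and at most triples distances. The groups in $J$ hold at most $2N/K$ clauses, so $y_w$ violates at most $3N/K\le\epsilon\nu L/2$ clauses of $\Phi_w$. Thus Eq.~(\ref{eq:family}) holds. Poisson blocks have the prescribed sizes with probability $e^{-o(N)}$, which proves the lower bound.

\emph{Step 2: a tree of centers.} Assume $\mathcal E$, and put $P=\lceil\log_2K\rceil$. Given pairs of labels $i_t<j_t$ for $t=1,\dots,T$, let
\[
D(t)=\bigl\lfloor d\bigl(y_{(i_1,\dots,i_T)},\,y_{(i_1,\dots,i_t,j_{t+1},\dots,j_T)}\bigr)/\nu\bigr\rfloor\;,\qquad 0\le t\le T\;.
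\]
These numbers lie in $\{0,\dots,K\}$. We have $D(T)=0$, and $|D(t)-D(t+1)|\le1$ because $\eta N\le\nu$. By the product Ramsey theorem, we may pass to a subgrid on which the function $D$ does not depend on the pairs. Discard the top label in each coordinate, and name the remaining labels $0,\dots,(k+1)2^P-1$. Now $\lfloor d(y_w,y_{w'})/\nu\rfloor=D(t)$ whenever $w,w'$ agree in the first $t$ coordinates and $w'$ is larger in all the others.

For an integer $r\ge1$, let $t(r)$ be the largest $t$ with $D(t)\ge r$, or $0$ if there is none. Then $t(r)<T$ is nonincreasing in $r$. Also $D(t(r))\le r$, with equality if $t(r)>0$. Put $t_0=t(\Lambda)$ and $t_p=t(16p\Lambda)$ for $1\le p\le P$.

For $0\le a<2^P$ define an index $w^a$ by
\[
w^a_t=(k+1)\lfloor a/2^{p_t}\rfloor\;,\qquad p_t=\#\{p\ge1:t_p\ge t\}\;,
\]
and call $y^a=y_{w^a}$ a \emph{center}. The \emph{level} of a pair $a<a'$ is the least $p$ with $\lfloor a/2^p\rfloor=\lfloor a'/2^p\rfloor$. At level $p$, the indices $w^a,w^{a'}$ agree in the first $t_p$ coordinates, and $w^{a'}$ is larger in the others. Hence
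\begin{equation}
\label{eq:centers}
d(y^a,y^{a'})\le(16p\Lambda+1)\nu\;,\qquad d(y^a,y^{a'})\ge16p\Lambda\nu\ \text{ if }t_p>0\;.
\end{equation}
Call the two centers \emph{linked} if $t_p>0$.

Let $G^a$ be the local grid with the label $w^a_t$ for $t\le t_0$ and the labels $w^a_t+1,\dots,w^a_t+k$ for $t>t_0$. The $y_w$ with $w\in G^a$ form a patch at $y^a$. The local grids of centers that are not linked share no block.

Each $a>0$ is determined relative to the earlier index obtained by erasing its lowest nonzero binary digit. The levels of these pairs sum to at most $2^{P+1}$. By Eq.~(\ref{eq:count}), the number of families of centers obeying Eq.~(\ref{eq:centers}) is at most
\begin{equation}
\label{eq:ncenters}
3^N\exp\bigl[O(\Lambda)2^P\nu L\bigr]=\exp\bigl[O(\Lambda)2^P\nu L\bigr]\;,
\end{equation}
since $2^P\nu\ge N$. The subgrid and the numbers $t_0,\dots,t_P$ have a number of choices that is bounded in $N$.

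\emph{Step 3: making the patches independent.} Fix the subgrid, the numbers $t_p$ and the centers. Let $N_a(\omega)$ count the positions of a clause $\omega$ that are true in $y^a$. Let $\Omega_a$ be the set of clauses with $N_a(\omega)<N_{a'}(\omega)$ for every $a'$ linked to $a$. Linked centers have disjoint sets $\Omega_a$.

In each block of $G^a$, keep the clauses in $\Omega_a$. Replace the others by the clauses outside $\Omega_a$ of a fresh independent block, using separate fresh blocks for each $a$. This produces $2^P$ \emph{independent} local grids, each with the original Poisson law.

The fresh clauses do little harm. Let $n(x)=n_0$ and $d(x,y^a)\le2\Lambda\nu$, and let $a'$ be linked to $a$ at level $p$. Among the $N+n_0=K\nu+O(1)$ literals not true in $x$, at most $2\Lambda\nu$ are true in $y^a$. At least $(8p\Lambda-2\Lambda)\nu$ of them are true in $y^{a'}$ but not in $y^a$. For a uniform clause violated by $x$, it follows that
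\[
\Pb(N_a\ge N_{a'})\le\Ex\,2^{N_a-N_{a'}}\le2e^{2\Lambda-(8p\Lambda-2\Lambda)/2}\le2e^{-p\Lambda}\;.
\]
There are $2^{p-1}$ centers at level $p$ from $a$, so this clause lies outside $\Omega_a$ with probability at most $3e^{-\Lambda}$. In any one formula, $x$ therefore violates on average at most $4\kappa e^{-\Lambda}\nu L\le\epsilon\nu L/4$ fresh clauses.

Condition on original blocks for which $\mathcal E$ holds with the fixed data, and select a corresponding family $(y_w)$. This family is independent of the fresh blocks. W.h.p.\ all the new grids are $2$-tame, and each $y_w$ violates at most $\epsilon\nu L/2$ fresh clauses of its formula. Every new grid then carries a patch at its center. By independence and Proposition~\ref{prop:local}, $\mathcal E$ occurs with the fixed data with probability at most $2\exp(-2^P\Lambda^2\nu L)$. For large $\Lambda$ this outweighs Eq.~(\ref{eq:ncenters}). So $\Pb(\mathcal E)\le e^{-\Omega(N)}$, contradicting Step 1. \epf

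\section{Typical flexible solutions}
\label{sec:typical}

We prove Theorem~\ref{th:typ} by combining a second moment with concentration, as Frieze did for independent sets~\cite{Frieze}. We then use the planting argument of Achlioptas and Coja-Oghlan~\cite{ACO}. Let $\mathcal X_a$ be the set of configurations with $n(x)=n_0+\lceil a\nu\rceil$, and let $Z$ count the solutions in $\mathcal X_0$.

\begin{lemma}
\label{lem:Z}
For any fixed $\kappa>0$, small $a>0$ and large $K$, w.h.p.\ $Z\ge|\mathcal X_0|\exp[-(\kappa e^a+5a)\nu L]$.
\end{lemma}

\pf Put $\kappa'=\kappa e^a$. Take a small $\varepsilon>0$, and a constant $C>\kappa'$ with $\kappa'e^{-2C}<\varepsilon$. Choose $x^0$ uniformly in $\mathcal X_a$. Form $Q=\lceil e^{(\kappa'+a)\nu L}\rceil$ configurations $x^i$, each by flipping an independent uniform set of $\lceil C\nu\rceil$ assigned variables of $x^0$. Each $x^i$ is a solution with the same probability $q=e^{-(\kappa'+o(1))\nu L}$.

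Two of the flipped sets share a fraction $1-t$ of their elements with probability at most $\exp\{-[(1-t)C-o(1)]\nu L\}$. In that case the mean number of clauses violated by both configurations is $(\kappa'e^{-2tC}+o(1))\nu L$. Both are then solutions with probability at most $q^2\exp[(\kappa'e^{-2tC}+o(1))\nu L]$. The function $\kappa'e^{-2tC}-(1-t)C$ is convex and less than $\varepsilon$ at $t=0$ and $t=1$. Also $Qq\ge1$. By Markov's inequality and the second moment method, w.h.p.\ the family $(x^i)$ is such that
\begin{equation}
\label{eq:second}
\Pb_\Phi\bigl(\min_iE(x^i)=0\bigr)\ge e^{-2\varepsilon\nu L}\;.
\end{equation}

We use Bousquet's inequality~\cite{Bousquet}. Let $Y$ be the maximum of finitely many sums $\sum_jg_i(\omega_j)$, where the $\omega_j$ are independent and identically distributed and the $g_i$ are centered with $|g_i|\le1$. If each sum has variance at most $\sigma^2$, then
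\[
\Pb\bigl(Y\ge\Ex Y+\sqrt{2(\sigma^2+2\Ex Y)t}+t/3\bigr)\le e^{-t}\;.
\]
Take $Y=\bar E-\min_iE(x^i)$, where $\bar E=(\kappa'+o(1))\nu L$ is the common mean energy. Both $\sigma^2$ and $\Ex Y$ are at most $\bar E$. Comparison with Eq.~(\ref{eq:second}) gives $\Ex\min_iu(x^i)=O(\sqrt\varepsilon)$, with a constant independent of $C$. The variance of $Y$ is at most $M$ by the Efron--Stein inequality, so w.h.p.\ some $x^i$ has $u(x^i)=O(\sqrt\varepsilon)$.

For small $\varepsilon$, Lemma~\ref{lem:repair} turns this $x^i$ into a solution by changing at most $a\nu$ variables. Setting the surplus null variables gives a solution in $\mathcal X_0$ within distance $3a\nu$ of $x^i$.

Given $\Phi$, each $x^i$ is uniform on $\mathcal X_a$. It follows that w.h.p.\ a fraction at least $1/(NQ)$ of $\mathcal X_a$ lies within $3a\nu$ of a solution in $\mathcal X_0$. Since $|\mathcal X_a|\ge|\mathcal X_0|e^{-O(\nu)}$, Eq.~(\ref{eq:count}) gives the claim. \epf

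\noindent\emph{Proof of Theorem~\ref{th:typ}.} Fix $x\in\mathcal X_0$ and condition on its being a solution, an event of probability $e^{-(\kappa+o(1))\nu L}$. The clauses are then independent and uniform among those satisfied by $x$. Since $\kappa>1$, we can choose $b\in(0,\kappa)$ with $I(b,\kappa)>1$.

Let $x'$ have $n(x')\ge n_0$ and $\delta\nu\le d(x,x')\le2\delta\nu$. Let $R$ be the set of literals true in $x$ but not in $x'$, and $A$ the set of those true in $x'$ but not in $x$. Then $|A|\le|R|=r\nu$ with $\delta/2\le r\le2\delta$. If $x'$ is a solution, every clause whose $x$-true literals all lie in $R$ must meet $A$.

The number of clauses whose $x$-true literals all lie in $R$ has mean at least $(\kappa-o(1))r\nu L$. It is below $br\nu L$ with probability at most $\exp\{-[I(b,\kappa)-o(1)]r\nu L\}$, while there are $e^{(r+o(1))\nu L}$ sets $R$ of this size. The number of such clauses that meet $A$ has mean $O(\delta^2)\nu L$. It reaches $b\delta\nu L/2$ with probability at most $[O(\delta)]^{b\delta\nu L/2}$, while there are $e^{(2\delta+o(1))\nu L}$ choices of $x'$.

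For small $\delta$, a solution $x'$ of this kind therefore exists with conditional probability at most $e^{-c_2\delta\nu L}$, where $c_2>0$ depends only on $\kappa$. The expected number of solutions in $\mathcal X_0$ that have such a neighbor is at most $|\mathcal X_0|\exp[-(\kappa+c_2\delta-o(1))\nu L]$. Markov's inequality and Lemma~\ref{lem:Z}, with $a$ much smaller than $\delta$, complete the proof. \epf

The solution built in Sec.~\ref{sec:alg} has at least $\epsilon\nu$ spare null variables. Setting them to $+1$ gives a solution in $\mathcal X_0$ with other solutions at every distance up to $\epsilon\nu$. For $1<\kappa<\ka(\theta)$ and small $\delta$, this solution belongs to the exponentially small minority of Theorem~\ref{th:typ}.

\section{Conclusion}
\label{sec:concl}

We located, for large $K$, the threshold of stable algorithms for flexible solutions of random $K$-SAT, whenever $K\rho=K^{\theta+o(1)}$ with $\theta>0$ and $\rho$ is bounded away from one. The threshold lies a constant factor inside the phase where typical flexible solutions are clustered. It is reached by a rule that looks only at the energy change of single moves. Belief propagation run for a bounded time therefore cannot improve the leading constant. Solutions continue to exist at every fixed multiple of the threshold.

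The results have three limitations. They are asymptotic in $K$, so they do not test the small-$K$ estimates of Ref.~\cite{ZZ}, and they do not cover the case $\rho=0$. We have not shown that the final repair step is stable, which is why the matching statement for stable algorithms allows $N/K$ violated clauses. Finally, the barrier does not cover general algorithms whose number of iterations, or polynomial degree, grows with $N$. It would be interesting to know whether $\ka(\theta)$ is also the density at which the last connected set of flexible solutions with macroscopic diameter disappears.

\begin{thebibliography}{99}
\bibitem{AP} D. Achlioptas and Y. Peres, J. Amer. Math. Soc. \textbf{17}, 947 (2004).
\bibitem{DSS} J. Ding, A. Sly, and N. Sun, Ann. of Math. \textbf{196}, 1 (2022).
\bibitem{KMRSZ} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian, and L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA \textbf{104}, 10318 (2007).
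\bibitem{ACO} D. Achlioptas and A. Coja-Oghlan, \emph{Algorithmic barriers from phase transitions}, FOCS (2008).
\bibitem{WYYZ} C. Wang, Y. Yin, Y. Yu, and Y. Zhang, \emph{Single-variable connectivity in random $k$-SAT}, arXiv:2611.05981.
\bibitem{CO} A. Coja-Oghlan, \emph{A better algorithm for random $k$-SAT}, SIAM J. Comput. \textbf{39}, 2823 (2010); arXiv:0902.3583.
\bibitem{BH} G. Bresler and B. Huang, \emph{The algorithmic phase transition of random $k$-SAT for low degree polynomials}, arXiv:2106.02129.
\bibitem{Baldassi} C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, and R. Zecchina, Phys. Rev. Lett. \textbf{115}, 128101 (2015).
\bibitem{BS} L. Budzynski and G. Semerjian, J. Stat. Mech. 103406 (2020).
\bibitem{ZZ} H. Zhao and H.-J. Zhou, \emph{Maximally flexible solutions of a random $K$-satisfiability formula}, arXiv:2006.07023.
\bibitem{BD} Y. Boufkhad and O. Dubois, Theoret. Comput. Sci. \textbf{215}, 1 (1999).
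\bibitem{HB} T. Hugel and Y. Boufkhad, \emph{Second moment method on $k$-SAT: a general framework}, arXiv:1009.5588.
\bibitem{ADG} G. Arpino, D. Dmitriev, and N. Grometto, \emph{Greedy heuristics and linear relaxations for the random hitting set problem}, arXiv:2305.05565.
\bibitem{DW} A. Dhawan and Y. Wang, \emph{The low-degree hardness of finding large independent sets in sparse random hypergraphs}, arXiv:2404.03842.
\bibitem{GS} D. Gamarnik and M. Sudan, Ann. Probab. \textbf{45}, 2353 (2017).
\bibitem{HS} B. Huang and M. Sellke, \emph{Tight Lipschitz hardness for optimizing mean field spin glasses}, arXiv:2110.07847.
\bibitem{GKPX} D. Gamarnik and E. C. K{\i}z{\i}lda\u{g}, \emph{Algorithmic obstructions in the random number partitioning problem}, arXiv:2103.01369; D. Gamarnik, E. C. K{\i}z{\i}lda\u{g}, W. Perkins, and C. Xu, \emph{Algorithms and barriers in the symmetric binary perceptron model}, arXiv:2203.15667.
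\bibitem{Sellke} M. Sellke, \emph{Tight low degree hardness for optimizing pure spherical spin glasses}, arXiv:2504.04632.
\bibitem{SS} S. Shelah and J. Spencer, J. Amer. Math. Soc. \textbf{1}, 97 (1988).
\bibitem{GRS} R. L. Graham, B. L. Rothschild, and J. H. Spencer, \emph{Ramsey Theory}, 2nd ed. (Wiley, 1990).
\bibitem{Frieze} A. M. Frieze, Discrete Math. \textbf{81}, 171 (1990).
\bibitem{Bousquet} O. Bousquet, C. R. Math. Acad. Sci. Paris \textbf{334}, 495 (2002).
\end{thebibliography}

\end{document}
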